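\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Instrument-based bounds on full treatment effects\\ when movers lack foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a long program, most compliers take only part of the treatment (movers), and worst-case bounds on the effect of full treatment become uninformative. We derive sharp bounds from one binary instrument when movers may select on past and current outcomes but cannot foresee future ones. For Gaussian outcomes, an explicit formula in the first stages and the predictability of the outcome gives the width of the bounds up to a factor of two, which is best possible. We characterize when the width stays bounded, and when it vanishes, as the program grows longer. Both can happen while the share of individuals who complete the program tends to zero.
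\end{abstract}

\section{Introduction}

This paper bounds the effect of a complete treatment program with one binary instrument, and shows that the bounds can stay narrow when almost nobody completes the program. The difficulty comes from individuals whom the instrument shifts into only part of the treatment. Nibbering and Oosterveen (2023) call them movers, and find them in each of four applications with two treatment parts. In a long program they are the majority. If 3\% of participants leave each month, fewer than half remain after two years.

Existing worst-case bounds pay for every mover. The bounded-response bounds of Nibbering and Oosterveen (2023) have a width proportional to the share of movers. Trimming bounds in the style of Lee (2009) become trivial, or diverge, as the share of completers falls. The worst case behind these bounds requires clairvoyance, because the people who leave in the second month are chosen according to their outcome in the last month. Treating movers as a random sample is no solution. For instance, Rose and Shem-Tov (2023) find that the compliers who stay longest on Medicaid report the worst health.

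We rule out clairvoyance and leave the rest of the selection process free. Enrollment in a period may depend in any way on the potential outcomes of that period and of all earlier periods. It may not predict later outcomes once this history is given. The restriction is empty for a treatment with two parts, but it is powerful for a treatment with many.

Our first result is the sharp identified set for the full treatment effect of the full compliers, who follow their assignment in every part. A multi-period version of the double exclusion restriction of Nibbering and Oosterveen (2023) identifies how many compliers turn into movers at each date. Without foresight, the date at which they do so is a stopping time with a known distribution, and the bounds solve an optimal stopping problem. For monotone Markov outcomes, the solution trims a little in every period instead of trimming once at the end.

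Our main result determines the width of these bounds. For Gaussian outcomes with arbitrary serial dependence, the largest possible selection bias lies between $\Lambda$ and $2\Lambda$, where
\[
\Lambda=\sum_{t=1}^T (v_t-v_{t-1})\,\ell(p_T/p_{t-1}).
\]
Here $v_t$ is the standard deviation of the period-$t$ forecast of the final outcome, $p_t$ is a ratio of two first stages, and $\ell$ is the inverse Mills ratio. Neither constant can be improved. The formula shows that a mover is costly only to the extent that the final outcome is predictable when she moves. With a constant dropout rate, trimming bounds diverge like $\sqrt T$, whereas our bounds stay bounded if and only if predictability satisfies a summability condition. Under that condition, they shrink to a point if and only if the dropout rate tends to zero. We also give upper bounds on the width for non-Gaussian outcomes, and sharp bounds on the full treatment effect averaged over all compliers.

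The results relate to three literatures. First, several papers study instruments with time-varying treatments. Blackwell (2017) identifies effects for full compliers with one instrument per part. Sojitra and Syrgkanis (2024) show that the effect of always being treated is in general not identified even with sequential instruments. With one instrument, Ferman and Tecchio (2023) and Angrist et al.\ (2025) obtain point identification by restricting how effects vary. Rose and Shem-Tov (2023) bound effects by treatment duration using the support of the outcome. We use one instrument and impose no homogeneity of effects.

Second, trimming bounds for latent groups go back to Horowitz and Manski (1995), Zhang and Rubin (2003), and Lee (2009). Recent refinements limit the strength of selection (Chen, Harhay and Li, 2026) or restrict latent confounding in two periods (Ohnishi, 2026). We restrict the timing of selection instead. This idea is borrowed from the missing data literature, where it is called non-future dependence (Kenward, Molenberghs and Thijs, 2003; Scharfstein et al., 2014). Ghanem, Sant'Anna and W\"uthrich (2022) study imperfect foresight in difference-in-differences.

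Third, optimal stopping with a prescribed distribution is studied by Bayraktar and Miller (2019) and Beiglb\"ock et al.\ (2018). It is closely tied to the inverse first-passage problem (Anulova, 1980; Ekstr\"om and Janson, 2016; Klump and Kolb, 2023). The duality argument in Theorem~\ref{thm:sharp} and the comparison argument in Proposition~\ref{prop:markov} are discrete-time versions of arguments from that literature. To our knowledge, the reduction of the identification problem to optimal stopping, the two-sided formula in Theorem~\ref{thm:width}, and its consequences for long programs are new.

Section~\ref{sec:setting} sets up the model. Section~\ref{sec:movers} shows what the instrument identifies without further restrictions. Section~\ref{sec:foresight} contains the main results, Section~\ref{sec:illustration} illustrates their magnitude, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

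\section{Full treatment effects in long programs}\label{sec:setting}

A program has $T\ge2$ parts. We observe a binary instrument $Z$, enrollment indicators $D=(D_1,\dots,D_T)$, and a path $X=(X_1,\dots,X_T)$. The vector $X_t$ collects the outcomes and covariates measured in period $t$, whether or not the individual is enrolled. The outcome of interest $Y$ is a known function of $X$, typically a component of $X_T$. We write $X_{\le t}=(X_1,\dots,X_t)$ and $\Delta\E[A|Z]=\E[A|Z=1]-\E[A|Z=0]$. Everything can be read conditional on baseline covariates.

\subsection{The IV framework with many parts}

Let $D_t(z)$ be enrollment in part $t$ under assignment $z$. Let $X^0$ and $X^1$ be the potential paths under no treatment and under full treatment. The corresponding outcomes $Y^0$ and $Y^1$ are assumed to be integrable.

\begin{assumption}[Instrumental variable assumptions]\label{ass:iv}\
\begin{enumerate}
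\item (Independence) $Z$ is independent of all potential variables, and $0<\Pp[Z=1]<1$.
\item (Relevance) $\Delta\E[D_T|Z]>0$.
\item (Monotonicity) $D_t(1)\ge D_t(0)$ for all $t$.
\item (Exclusion) The potential value of $X_t$ depends on assignment and enrollment only through $(d_1,\dots,d_t)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Double exclusion]\label{ass:de}
For $t<T$, $D_t(1)=D_t(0)$ implies $D_{t+1}(1)=D_{t+1}(0)$.
\end{assumption}

Assumption~\ref{ass:de} holds if the instrument affects each later part only through the preceding part. For $T=2$ this is the restriction of Nibbering and Oosterveen (2023). The assumption is automatic if the control group has no access to the program and dropouts cannot return.

\subsection{Parameters of interest}

Let $\tau=\sum_t (D_t(1)-D_t(0))$. Under both assumptions, an individual follows her assignment in the first $\tau$ parts and is unaffected by it afterwards. Compliers have $\tau\ge1$, full compliers have $\tau=T$, and movers have $1\le\tau<T$. A mover either drops out at $\tau+1$ when assigned to treatment, or enrolls at $\tau+1$ when assigned to control. We study
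\[
\theta=\E[Y^1-Y^0\mid\tau=T]\qquad\text{and}\qquad\theta_C=\E[Y^1-Y^0\mid\tau\ge1].
\]
The parameter $\theta_C$ is the local average full treatment effect (LAFTE) of Nibbering and Oosterveen (2023). Our main target is $\theta$, since the full compliers are the only group for which the experiment can reveal either of $Y^0$ and $Y^1$. Section~\ref{sec:all} returns to $\theta_C$.

\section{Instrumental variables with many movers}\label{sec:movers}

\subsection{What the instrument identifies}

For $z\in\{0,1\}$, define the group
\[
G_z=\{\tau\ge1,\ D(z)=(z,\dots,z)\}.
\]
The group $G_0$ consists of the full compliers and the dropouts who never enroll under control. The group $G_1$ consists of the full compliers and the late adopters who always enroll under treatment. Let $I_t^z=\ind\{D_t=\dots=D_T=z\}$.

\begin{lemma}[First stages and outcome paths]\label{lem:id}
Under Assumptions~\ref{ass:iv} and \ref{ass:de}, for all $z$, $t$ and measurable $A$,
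\[
p_{z,t}:=\Pp[\tau\ge t\mid G_z]=\frac{\Delta\E[I^z_t|Z]}{\Delta\E[I^z_1|Z]},
\qquad
\Pp_z(A):=\Pp[X^z\in A\mid G_z]=\frac{\Delta\E[I^z_1\ind\{X\in A\}|Z]}{\Delta\E[I^z_1|Z]}.
\]
\end{lemma}

Appendix~\ref{app:id} contains the proof, which follows Imbens and Rubin (1997). Within each group, the data reveal the distribution of the outcome path and the distribution of $\tau$. They do not reveal how the two are related.

We write $\E_z$ for expectations under $\Pp_z$. When one group is fixed, we drop the index from $p_{z,t}$, $X^z$ and $Y^z$, and set $p_0=1$. Then $1=p_0=p_1\ge\dots\ge p_T>0$.

\subsection{Trimming bounds in long programs}

The full compliers form a fraction $p_T$ of $G_z$. Trimming bounds place their mean between the means of the bottom and the top fraction $p_T$ of $Y$. For a binary outcome with mean $m$, this gives $[0,1]$ once $p_T\le\min(m,1-m)$. For a normal outcome it gives $\E_zY\pm\mathrm{sd}(Y)\,\ell(p_T)$, where
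\[
\ell(r)=\frac{\varphi(\Phi^{-1}(r))}{r},\qquad \ell(1)=0,
\]
is the mean of the top fraction $r$ of a standard normal distribution. Since $\ell(r)\sim\sqrt{2\log(1/r)}$ as $r\to0$, a constant rate of moving makes these bounds diverge like $\sqrt T$.

\section{Movers with a no-foresight restriction}\label{sec:foresight}

\begin{assumption}[No foresight]\label{ass:nf}
For all $z$ and $t<T$, the event $\{\tau\ge t\}$ is independent of $(X^z_{t+1},\dots,X^z_T)$ conditional on $G_z$ and $X^z_{\le t}$.
\end{assumption}

Suppose that all movers are dropouts and that compliers never enroll under control. Then $G_1$ is the group of full compliers, and the assumption concerns only the untreated path $X^0$. People may leave in response to current and past shocks, to their treated outcomes, or to their gains. What is required is that leaving carries no news about future untreated outcomes beyond the untreated history. Because the decision in period $t$ may depend on $X^z_t$ itself, movers are not missing at random, and the assumption is empty when $T=2$.

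\subsection{Sharp bounds}

Fix $z$ and let $\F_t=\sigma(X_{\le t})$, with $\F_0$ trivial. A \emph{survival rule} is a sequence $S=(S_1,\dots,S_T)$ such that
\begin{equation}\label{eq:rule}
S_t\text{ is }\F_t\text{-measurable},\qquad 1=S_1\ge S_2\ge\dots\ge S_T\ge0,\qquad \E_zS_t=p_t .
\end{equation}
We set $S_0=1$. Think of $S_t$ as the probability of still complying in part $t$, given the outcome path. Let $\mu_z^+$ and $\mu_z^-$ be the supremum and infimum of $\E_z[S_TY]/p_T$ over survival rules.

\begin{theorem}[Sharp bounds]\label{thm:sharp}
Under Assumptions~\ref{ass:iv}--\ref{ass:nf}, the identified set for $\theta$ is
\[
[\,\mu_1^--\mu_0^+,\ \mu_1^+-\mu_0^-\,].
\]
For $c=(c_2,\dots,c_T)\in\mathbb R^{T-1}$, set $W_{T+1}=Y$ and $W_t=(\E_z[W_{t+1}|\F_t]-c_t)^+$ for $t=T,\dots,2$. Then
\begin{equation}\label{eq:dual}
\mu_z^+=\frac1{p_T}\inf_{c}\Big\{\E_zW_2+\sum_{t=2}^Tc_tp_t\Big\},
\end{equation}
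and $-\mu_z^-$ is given by the same expression with $-Y$ in place of $Y$.
\end{theorem}

Appendix~\ref{app:sharp} contains the proof. Formula \eqref{eq:dual} is a convex problem in $T-1$ variables and needs no model for the outcome process. For $T=2$ it is the Rockafellar and Uryasev (2000) formula for a trimmed mean. The rule $S_t=p_t$ is always available, so Assumption~\ref{ass:nf} is not testable, and the identified set always contains $\E_1Y-\E_0Y$.

The optimal rule is explicit when a higher outcome today means a stochastically higher outcome tomorrow.

\begin{proposition}[Sequential trimming]\label{prop:markov}
Suppose that under $\Pp_z$ the path $X$ is a real-valued Markov chain, that $\Pp_z[X_t>y\mid X_{t-1}=x]$ is nondecreasing in $x$ for all $t$ and $y$, and that $Y=X_T$. Then $\mu_z^+$ is attained by the following rule: in each period $t$, among those who remain, keep the fraction $p_t/p_{t-1}$ with the highest $X_t$, splitting ties at random. Keeping the lowest values attains $\mu_z^-$.
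\end{proposition}

Appendix~\ref{app:markov} contains the proof. It shows that these two rules are extremal for the whole distribution of $Y$ among the full compliers, and hence for every quantile.

\subsection{The width of the bounds}

Let $B_z^+=\mu_z^+-\E_zY$ and $B_z^-=\E_zY-\mu_z^-$ be the largest selection biases in each direction. The width of the identified set is $B_0^++B_0^-+B_1^++B_1^-$. Let $M_t=\E_z[Y|\F_t]$ be the forecast of the outcome in period $t$, let $\xi_t=M_t-M_{t-1}$ be its revision, and let $v_t$ be the standard deviation of $M_t$. Thus $0=v_0\le v_1\le\dots\le v_T=\mathrm{sd}(Y)$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{t=1}^T(v_t-v_{t-1})\,\ell(p_T/p_{t-1}).
\end{equation}

\begin{theorem}[Width of the sharp bounds]\label{thm:width}
Suppose that under $\Pp_z$ each $\xi_t$ is normal, possibly degenerate, and independent of $\F_{t-1}$. This holds if $X$ is jointly normal and $Y$ is linear in $X$. Then
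\[
\Lambda\le B_z^+\le2\Lambda\qquad\text{and}\qquad\Lambda\le B_z^-\le2\Lambda
\]
for every $T$ and every sequence $(p_t)$. Neither constant can be improved.
\end{theorem}

Appendix~\ref{app:width} contains the proof. The theorem requires neither stationarity nor a Markov property.

The ratio $p_T/p_{t-1}$ is the completion rate among those still complying just before period $t$. Trimming bounds charge the whole standard deviation of $Y$ at the overall completion rate $p_T$. Formula \eqref{eq:Lambda} charges each increase in predictability only for the movers who can still react to it. If $Y$ is known in the first period, $\Lambda$ is the trimming bound. If $Y$ cannot be predicted before the last period, only the movers of the last period count.

As an example, let $X$ be a stationary Gaussian AR(1) process with coefficient $\rho\in[0,1)$, let $Y=X_T$, and let $p_t=s^{t-1}$. Appendix~\ref{app:long} shows that
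\begin{equation}\label{eq:ar}
B_z^\pm\le2\,\mathrm{sd}(Y)\,\ell\big(s^{1/(1-\rho)}\big)\qquad\text{for every }T.
\end{equation}
The bias is at most twice the trimming bound for the attrition of $1/(1-\rho)$ periods, however long the program lasts.

The upper bound extends beyond normal outcomes.

\begin{proposition}[Non-normal outcomes]\label{prop:nonnormal}\
\begin{enumerate}
\item Suppose that $\E_z[e^{a\xi_t}|\F_{t-1}]\le e^{a^2\sigma_t^2/2}$ for all $t$ and all real $a$, with constants $\sigma_t$. Let $\bar v_t=(\sigma_1^2+\dots+\sigma_t^2)^{1/2}$ and $\bar v_0=0$. Then
\[
B_z^\pm\le2\sum_{t=1}^T(\bar v_t-\bar v_{t-1})\sqrt{2\log(p_{t-1}/p_T)}.
\]
\item Suppose that $M_t$ lies in a fixed interval of length $\omega_t$ for each $t$. Then
\[
B_z^\pm\le\sum_{t=2}^T(1-p_t/p_{t-1})\,\omega_t.
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{app:nonnormal} contains the proof.

The proofs of Theorem~\ref{thm:width} and Proposition~\ref{prop:nonnormal} apply to any information sets $\F_1\subseteq\dots\subseteq\F_T$ for which $Y$ is $\F_T$-measurable. They therefore also give a sensitivity analysis for Assumption~\ref{ass:nf}. Foresight of $h$ periods replaces $v_t$ by $v_{\min(t+h,T)}$ for $t\ge1$. Private information raises $v_t$ to the standard deviation of the individual's own forecast. In particular, a permanent component of the outcome that is known in the first period enters through $v_1$ and is charged at the full rate $\ell(p_T)$. Conditioning on pre-program outcomes reduces this charge to the part of the component that they leave unexplained.

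\subsection{Long programs}

We now let $T$ grow. Suppose that compliers never enroll under control, so that $\E[Y^1|\tau=T]$ is point identified and only $G_0$ matters. Let the untreated path of the compliers be a stretch of a stationary Gaussian vector process $(X_t)_{t\in\mathbb Z}$ with first component $Y_t$ of unit variance, and let $Y=Y_T$. Fix a retention sequence $(p_t)_{t\ge1}$. Define the predictability at horizon $u\ge0$ as
\[
R(u)=\mathrm{sd}\big(\E_0[Y_u\mid X_t,\ t\le0]\big).
\]

\begin{corollary}[Bounds that do not deteriorate with the length of the program]\label{cor:long}
Under Assumptions~\ref{ass:iv}--\ref{ass:nf}, the following holds in this setting.
\begin{enumerate}
\item Let $p_t=s^{t-1}$ with $0<s<1$. The width of the identified set for $\theta$ is bounded in $T$ if and only if
\begin{equation}\label{eq:sum}
\sum_{u\ge1}\frac{R(u)}{\sqrt u}<\infty .
\end{equation}
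\item Let \eqref{eq:sum} hold. The width tends to zero if and only if $p_T/p_{T-1}\to1$.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:long} contains the proof. Condition \eqref{eq:sum} holds for every stationary ARMA process. In the first part of the corollary, the share of full compliers vanishes exponentially fast. The second part covers falling dropout rates, such as $p_t=t^{-\alpha}$ with $\alpha>0$. In that case the share of full compliers tends to zero and trimming bounds diverge, yet the identified set collapses to a point. Neither part restricts the size, heterogeneity or persistence of treatment effects.

\subsection{The LAFTE for all compliers}\label{sec:all}

The parameter $\theta_C$ also involves outcomes that no assignment reveals, such as $Y^1$ for dropouts. Bounding it requires a restriction on the other side of the mover's decision. For a complier, let $\kappa_z\ge1$ be the largest $t$ such that $D_1(z)=\dots=D_t(z)=z$.

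\begin{assumption}[No foresight about the assigned path]\label{ass:own}
For all $z$ and $t<T$, the event $\{\kappa_z\ge t\}$ is independent of $(X^z_{t+1},\dots,X^z_T)$ conditional on $\tau\ge1$ and $X^z_{\le t}$.
\end{assumption}

Let each $X_t$ take values in a known finite set. Fix $z$, set $w_0=1$, and define
\[
w_t(x_{\le t})=(2z-1)\frac{\Delta\E[\ind\{D_1=\dots=D_t=z,\ X_{\le t}=x_{\le t}\}|Z]}{\Delta\E[D_1|Z]},
\qquad
k_t(x_t|x_{<t})=\frac{w_t(x_{\le t})}{w_{t-1}(x_{<t})},
\]
with $0/0=0$. Let $\delta_t(x_{<t})=1-\sum_xk_t(x|x_{<t})$ be the rate of leaving the assigned path after history $x_{<t}$. Let $U_T(x_{\le T})$ be the value of the outcome, and set
\[
U_{t-1}(x_{<t})=\sum_xk_t(x|x_{<t})\,U_t(x_{<t},x)+\delta_t(x_{<t})\max_xU_t(x_{<t},x).
\]
Write $U_z^+$ for the resulting number $U_0$, and $U_z^-$ for its counterpart with minima.

\begin{proposition}[Sharp bounds on the LAFTE]\label{prop:all}
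Under Assumptions~\ref{ass:iv}, \ref{ass:de} and \ref{ass:own}, the identified set for $\theta_C$ is $[U_1^--U_0^+,\ U_1^+-U_0^-]$. If all $w_t$ are positive, then
\[
\big|U_z^\pm-\E[Y^z|\tau\ge1]\big|\le\sum_{t=2}^T\bar\delta_t\,\bar\omega_t,
\]
where $\bar\delta_t=\max\delta_t$, and $\bar\omega_t$ is the largest change in $\E[Y^z|X^z_{\le t}=x_{\le t},\tau\ge1]$ caused by changing $x_t$ alone.
\end{proposition}

Appendix~\ref{app:all} contains the proof. The recursion is the worst case of the non-future-dependence models cited in the introduction. Again the movers are discounted by the predictability of the outcome. If $\bar\delta_t\le\delta$ and $\bar\omega_t\le\rho^{T-t}$, each error is at most $\delta/(1-\rho)$ for every $T$.

\section{Numerical illustration}\label{sec:illustration}

This section is a calibration and does not estimate an effect. For the Oregon health insurance experiment, Nibbering and Oosterveen (2023) report first stages of 0.193 for enrollment in at least one of two years, 0.176 for both years, and 0.115 for the second year. By Lemma~\ref{lem:id}, the full compliers make up 60\% of $G_0$ and 65\% of $G_1$. To obtain realistic magnitudes, we spread this attrition evenly over 24 monthly parts. The monthly retention rates are then $s_0=0.9777$ and $s_1=0.9817$.

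In each group, let the outcome be a stationary binary Markov chain with mean $1/2$ and autocorrelation $\rho\ge0$, measured in the last month. By Proposition~\ref{prop:markov}, the upper bound on the mean of those who remain follows
\[
u_1=\tfrac12,\qquad u_t=\min\Big\{1,\ \frac{(1-\rho)/2+\rho u_{t-1}}{s_z}\Big\},
\]
and the lower bound is $1-u_t$. If $\rho<s_z$ and the cap does not bind, group $z$ contributes
\[
2u_T-1=\frac{1-s_z}{s_z-\rho}\Big(1-(\rho/s_z)^{T-1}\Big)
\]
to the width of the identified set.

\begin{table}[h]
\centering
\caption{Width of the bounds on $\theta$ for a binary outcome}\label{tab:width}
\begin{tabular}{lccccc}
\toprule
&\multicolumn{4}{c}{No foresight}&Trimming\\
&$\rho=0$&$\rho=0.5$&$\rho=0.8$&$\rho=0.9$&bounds\\
\midrule
$T=24$&0.04&0.08&0.22&0.44&1.21\\
$T=120$&0.04&0.08&0.23&0.51&2.00\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:width} reports the total width. After two years, the trimming bounds cover more than half of the possible range $[-1,1]$. After ten years at the same monthly rates, they cover all of it. The bounds without foresight are much narrower and change little with the length of the program.

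\section{Conclusion}\label{sec:conclusion}

Whether one instrument is informative about a full treatment depends on how much the movers can know when they move. If they cannot foresee future outcomes, the sharp bounds solve an optimal stopping problem, and their width is governed by the movers who leave while the final outcome is predictable. A high total share of movers is then compatible with narrow bounds.

The gains are largest for outcomes measured late in a long program, and small for outcomes that are mostly determined early. The two-sided formula is proved for Gaussian forecast revisions. For other outcomes we have given the exact bounds and upper bounds on their width. All results concern identification, and we have not developed sampling theory for the bounds.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J., B. Ferman, C. Gao, P. Hull, O. Tecchio and R. Yeh (2025). Instrumental variables with time-varying exposure: Dynamic effects of revascularization on quality of life. arXiv:2501.01623.

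Anulova, S. (1980). On Markov stopping times with a given distribution for a Wiener process. \emph{Theory of Probability and Its Applications} 25, 362--366.

Bakry, D. and M. Ledoux (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Inventiones Mathematicae} 123, 259--281.

Bayraktar, E. and C. Miller (2019). Distribution-constrained optimal stopping. \emph{Mathematical Finance} 29, 368--406.

Beiglb\"ock, M., M. Eder, C. Elgert and U. Schmock (2018). Geometry of distribution-constrained optimal stopping problems. \emph{Probability Theory and Related Fields} 172, 71--101.

Blackwell, M. (2017). Instrumental variable methods for conditional effects and causal interaction in voter mobilization experiments. \emph{Journal of the American Statistical Association} 112, 590--599.

Chen, X., M. Harhay and F. Li (2026). Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669.

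Ekstr\"om, E. and S. Janson (2016). The inverse first-passage problem and optimal stopping. \emph{Annals of Applied Probability} 26, 3154--3177.

Ferman, B. and O. Tecchio (2023). Dynamic LATEs with a static instrument. arXiv:2305.18114.

Ghanem, D., P. Sant'Anna and K. W\"uthrich (2022). Selection and parallel trends. arXiv:2203.09001.

Hardy, G., J. Littlewood and G. P\'olya (1952). \emph{Inequalities}, 2nd edition. Cambridge University Press.

Horowitz, J. and C. Manski (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.

Imbens, G. and D. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies} 64, 555--574.

Kenward, M., G. Molenberghs and H. Thijs (2003). Pattern-mixture models with proper time dependence. \emph{Biometrika} 90, 53--71.

Klump, A. and M. Kolb (2023). Uniqueness of the inverse first-passage time problem and the shape of the Shiryaev boundary. \emph{Theory of Probability and Its Applications} 67(4).

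Lee, D. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76, 1071--1102.

Nibbering, D. and M. Oosterveen (2023). Instrument-based estimation of full treatment effects with movers. arXiv:2306.07018.

Ohnishi, Y. (2026). Sharp bounds for population and principal effects under latent sequential ignorability. arXiv:2610.14330.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.

Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2(3), 21--41.

Rose, E. and Y. Shem-Tov (2023). On recoding ordered treatments as binary indicators. arXiv:2111.12258.

Saumard, A. and J. Wellner (2014). Log-concavity and strong log-concavity: A review. \emph{Statistics Surveys} 8, 45--114.

Scharfstein, D., A. McDermott, W. Olson and F. Wiegand (2014). Global sensitivity analysis for repeated measures studies with informative dropout: A fully parametric approach. \emph{Statistics in Biopharmaceutical Research} 6, 338--348.

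Sojitra, R. and V. Syrgkanis (2024). Dynamic local average treatment effects. arXiv:2405.01463.

Zhang, J. and D. Rubin (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{Journal of Educational and Behavioral Statistics} 28, 353--368.

\endgroup

\appendix

\section{Proof of Lemma~\ref{lem:id}}\label{app:id}

By independence, $\Delta\E[\,\cdot\,|Z]$ is the mean of the individual difference between the two assignments. If $\tau<t$, then $I_t^z$ is the same under both assignments. If $\tau\ge t$, then $D_t(1-z)=1-z$, so $I_t^z=0$ under assignment $1-z$. In that case the first $t$ parts equal $z$ under assignment $z$, so $I_t^z=1$ under that assignment exactly when $D(z)=(z,\dots,z)$. Hence
\[
\Delta\E[I_t^z|Z]=(2z-1)\,\Pp[G_z,\ \tau\ge t].
\]
For $t=T$, the probability equals $\Pp[\tau=T]=\Delta\E[D_T|Z]>0$.

If $\tau=0$, the path $X$ is also the same under both assignments, by exclusion. On $G_z$, the path realized under assignment $z$ is $X^z$. The same argument therefore gives
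\[
\Delta\E[I_1^z\ind\{X\in A\}|Z]=(2z-1)\,\Pp[G_z,\ X^z\in A].
\]
Dividing both identities by $\Delta\E[I_1^z|Z]=(2z-1)\Pp[G_z]$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\emph{Validity.} Take any population that satisfies the assumptions and generates the observed distribution. By Lemma~\ref{lem:id}, it has the given $\Pp_z$ and $(p_t)$. Put $S_t=\Pp[\tau\ge t\mid X^z,G_z]$. Assumption~\ref{ass:nf} makes $S_t$ a function of $X^z_{\le t}$, so $S$ is a survival rule. Since $\{\tau=T\}\subseteq G_z$,
\begin{equation}\label{eq:bayes}
\E[Y^z\mid\tau=T]=\E_z[S_TY]/p_T .
\end{equation}

\emph{Sharpness.} Take any survival rule $S$ for group $z$. Draw $\tilde X$ from $\Pp_z$, and draw $\tilde\tau\in\{1,\dots,T\}$ with $\Pp[\tilde\tau\ge t|\tilde X]=S_t$. Then $\tilde\tau$ has the distribution of $\tau$ on $G_z$. In the true population, replace the path $X^z$ of each member of $G_z$ by a new draw from the distribution of $\tilde X$ given that $\tilde\tau$ equals her $\tau$. Leave all other potential variables unchanged.

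On $G_z$, the pair $(X^z,\tau)$ is now distributed as $(\tilde X,\tilde\tau)$. Hence Assumption~\ref{ass:nf} holds for $z$, and \eqref{eq:bayes} holds with the chosen rule. Assumptions~\ref{ass:iv} and \ref{ass:de} are unaffected.

The observed distribution is unchanged as well. Under assignment $z$, all members of $G_z$ have the same enrollment path, and their outcome paths still have distribution $\Pp_z$. Under assignment $1-z$, they have $D_1=1-z$, so no component of $X^z$ is realized. The replacements for $z=0$ and $z=1$ involve different potential variables and can be made together. Thus every pair of survival rules is attainable.

\emph{Attainment and duality.} Let $\mathcal S$ be the set of sequences that satisfy the first two conditions in \eqref{eq:rule}. It is convex and weak-$*$ compact in $(L^\infty)^T$. The map $S\mapsto(\E_zS_2,\dots,\E_zS_T,\E_z[S_TY])$ is linear and weak-$*$ continuous, so its image is compact and convex. It follows that the values of $\E_z[S_TY]/p_T$ over survival rules fill the closed interval $[\mu_z^-,\mu_z^+]$. This gives the stated identified set.

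It also follows that the maximal value of $\E_z[S_TY]$ is a concave, upper semicontinuous function of $(p_2,\dots,p_T)$, set to $-\infty$ where no rule exists. Such a function equals its biconjugate, so
\[
p_T\,\mu_z^+=\inf_c\Big\{\sum_{t=2}^Tc_tp_t+\sup_{S\in\mathcal S}\E_z\Big[S_TY-\sum_{t=2}^Tc_tS_t\Big]\Big\}.
\]
For $S\in\mathcal S$ and $t=T,\dots,2$,
\[
\E_z[S_t(W_{t+1}-c_t)]=\E_z\big[S_t(\E_z[W_{t+1}|\F_t]-c_t)\big]\le\E_z[S_{t-1}W_t],
\]
with equality for $S_t=S_{t-1}\ind\{\E_z[W_{t+1}|\F_t]>c_t\}$. Summing over $t$ shows that the inner supremum is $\E_zW_2$. \qed

\section{Proof of Proposition~\ref{prop:markov}}\label{app:markov}

Let $S$ be any survival rule and let $S^*$ be the rule in the proposition. We show by induction that
\begin{equation}\label{eq:dom}
\E_z[S_t\ind\{X_t>y\}]\le\E_z[S^*_t\ind\{X_t>y\}]\qquad\text{for all }y.
\end{equation}
For $t=1$ the two sides are equal. Suppose that \eqref{eq:dom} holds at $t-1$. It compares two measures with the same mass $p_{t-1}$, so it extends to every bounded nondecreasing function of $X_{t-1}$. Apply it to $x\mapsto\Pp_z[X_t>y|X_{t-1}=x]$. By the Markov property,
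\[
\E_z[S_{t-1}\ind\{X_t>y\}]\le\E_z[S^*_{t-1}\ind\{X_t>y\}].
\]
Since $S_t\le S_{t-1}$ and $\E_zS_t=p_t$,
\[
\E_z[S_t\ind\{X_t>y\}]\le\min\big\{p_t,\ \E_z[S^*_{t-1}\ind\{X_t>y\}]\big\}=\E_z[S^*_t\ind\{X_t>y\}],
\]
where the equality is the definition of $S_t^*$. Taking $t=T$ proves the claim for $\mu_z^+$. For $\mu_z^-$, apply the same argument to $-X$. \qed

\section{Proof of Theorem~\ref{thm:width}}\label{app:width}

It suffices to treat $B_z^+$, because replacing $Y$ by $-Y$ preserves the hypothesis and $\Lambda$. We omit the index $z$. Write $\ell_t=\ell(p_T/p_{t-1})$ for $t\le T$ and $\ell_{T+1}=0$. The sequence $(\ell_t)$ is nonincreasing.

For a distribution $\nu$ and $r\in(0,1]$, let $A(\nu,r)$ be the mean of the top fraction $r$ of $\nu$. If $V$ has distribution $\nu$, then
\begin{equation}\label{eq:cvar}
A(\nu,r)=\inf_c\big\{c+\E(V-c)^+/r\big\}.
\end{equation}
For $r<1$, the infimum is attained at an upper $r$-quantile of $\nu$.

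\subsection*{The upper bound}

Let $S$ be a survival rule, and let $\sigma_t^2=v_t^2-v_{t-1}^2$ be the variance of $\xi_t$. If $\sigma_t>0$, put $\varepsilon_t=\xi_t/\sigma_t$ and $m_t=\E[S_T\varepsilon_t]/p_T$. Otherwise put $\varepsilon_t=m_t=0$. The bias of the rule is
\[
\E[S_TY]/p_T-\E Y=\sum_{t=1}^T\sigma_tm_t.
\]
Let $a_t=(m_t^2+\dots+m_T^2)^{1/2}$ and $a_{T+1}=0$. We claim that
\begin{equation}\label{eq:tail}
a_t\le\ell_t\qquad\text{for all }t.
\end{equation}
Assume $a_t>0$. Then $V=a_t^{-1}\sum_{j\ge t}m_j\varepsilon_j$ is standard normal and independent of $\F_{t-1}$, and $\E[S_TV]=p_Ta_t$. Because $0\le S_T\le S_{t-1}$, for every $c$ we have
\[
p_Ta_t\le c\,p_T+\E[S_{t-1}(V-c)^+]=c\,p_T+p_{t-1}\E(V-c)^+.
\]
Dividing by $p_T$ and using \eqref{eq:cvar} proves \eqref{eq:tail}.

The next step is a version of Copson's inequality (see Hardy, Littlewood and P\'olya, 1952), which we prove directly. The identity
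\[
(v_ta_t-v_{t-1}a_{t+1})^2-(v_t^2-v_{t-1}^2)(a_t^2-a_{t+1}^2)=(v_ta_{t+1}-v_{t-1}a_t)^2
\]
gives $\sigma_t|m_t|\le v_ta_t-v_{t-1}a_{t+1}$. The sum $\sum_t(v_ta_{t+1}-v_{t-1}a_t)$ telescopes to $v_Ta_{T+1}-v_0a_1=0$. Adding it, we obtain
\begin{equation}\label{eq:copson}
\sum_{t=1}^T\sigma_tm_t\le\sum_{t=1}^T(v_t-v_{t-1})(a_t+a_{t+1})\le2\sum_{t=1}^T(v_t-v_{t-1})\,a_t .
\end{equation}
By \eqref{eq:tail}, the right side is at most $2\Lambda$.

\subsection*{The lower bound}

For $v>0$, let $\varphi_v$ be the $N(0,v^2)$ density, and let $\mathcal C(v)$ be the set of distributions with a density $g\varphi_v$ for some log-concave $g\ge0$. Let $\mathcal C(0)$ be the set of point masses. Passing to a top fraction of a distribution preserves $\mathcal C(v)$, since it multiplies $g$ by a constant and the indicator of a half-line.

\begin{lemma}\label{lem:noise}
Let $\nu\in\mathcal C(v)$, $w\ge v$, and $\nu'=\nu*N(0,w^2-v^2)$. Then $\nu'\in\mathcal C(w)$, and for all $r\in(0,1]$,
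\[
A(\nu',r)\ge A(\nu,r)+(w-v)\,\ell(r).
\]
\end{lemma}

The first claim is a known property of strongly log-concave distributions (Saumard and Wellner, 2014). The second rests on the one-dimensional case of the isoperimetric inequality of Bakry and Ledoux (1996). We prove both.

\begin{proof}
The cases $v=0$ and $w=v$ are immediate, so let $0<v<w$ and $b^2=w^2-v^2$. The density of $\nu'$ is
\[
\int g(y)\varphi_v(y)\varphi_b(x-y)\,dy=\varphi_w(x)\int g(y)\,\varphi_{vb/w}\big(y-xv^2/w^2\big)\,dy .
\]
The last integrand is log-concave in $(x,y)$. Integrating a log-concave function over one of its arguments leaves a log-concave function (Pr\'ekopa, 1973). Hence $\nu'\in\mathcal C(w)$.

For $r=1$, both sides of the inequality equal the mean of $\nu$. Let $r<1$. For $u>v^2$, let $V_u$ have distribution $\nu*N(0,u-v^2)\in\mathcal C(\sqrt u)$. Its density $f_u$ is smooth and positive, so its upper $r$-quantile $c_u$ is differentiable in $u$. Let $\alpha(u)$ be the mean of its top fraction $r$. The heat equation gives $\partial_u\E(V_u-c)^+=f_u(c)/2$. By \eqref{eq:cvar} and the first-order condition for $c_u$,
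\[
\alpha'(u)=\frac{f_u(c_u)}{2r}.
\]

Let $h$ be the normal density with variance $u$ that has mass $r$ above $c_u$. Then $h(c_u)=r\ell(r)/\sqrt u$. The ratio $f_u/h$ is log-concave, so $\{f_u\ge h\}$ is an interval. If this interval did not contain $c_u$, we would have $f_u<h$ on one of the two half-lines that end at $c_u$. This is impossible, because $f_u$ and $h$ give each half-line the same mass. Therefore $f_u(c_u)\ge h(c_u)$ and
\[
\alpha'(u)\ge\frac{\ell(r)}{2\sqrt u}.
\]
By \eqref{eq:cvar}, $\alpha(u)\to A(\nu,r)$ as $u\downarrow v^2$. Integrating from $v^2$ to $w^2$ completes the proof.
\end{proof}

Consider the survival rule that, in each period $t$, keeps the fraction $p_t/p_{t-1}$ of those remaining with the highest forecast $M_t$, splitting ties at random. Let $\nu_t$ be the distribution of $M_t$ under the weights $S_t/p_t$, so that $\nu_0$ is the point mass at $\E Y$.

Since $\xi_t$ is independent of $(S_{t-1},M_{t-1})$, the distribution of $M_t$ under the weights $S_{t-1}/p_{t-1}$ is $\nu_t'=\nu_{t-1}*N(0,v_t^2-v_{t-1}^2)$. The distribution $\nu_t$ is the top fraction $p_t/p_{t-1}$ of $\nu_t'$. By induction and Lemma~\ref{lem:noise}, $\nu_t\in\mathcal C(v_t)$ for all $t$, and
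\[
A(\nu_t,\,p_T/p_t)=A(\nu_t',\,p_T/p_{t-1})\ge A(\nu_{t-1},\,p_T/p_{t-1})+(v_t-v_{t-1})\,\ell_t .
\]
Summing over $t$ gives $\E[S_TY]/p_T=A(\nu_T,1)\ge\E Y+\Lambda$.

\subsection*{Optimality of the constants}

If $v_1=v_T$, then $\Lambda=v_T\,\ell(p_T)$ is the trimming bound, which $B^+$ cannot exceed. Hence $B^+=\Lambda$.

For the constant 2, fix $q>1$ and $K>0$. Let $X_1,\dots,X_T$ be independent standard normal variables, and let $Y=\sum_t\sigma_tX_t$ with $\sigma_t\ge0$ chosen so that $v_1=0$ and $v_t=q^t$ for $t\ge2$. Choose $(p_t)$ with $\log(p_{t-1}/p_T)=Kq^{-2t}$ for $2\le t\le T$. Keeping in each period the fraction $p_t/p_{t-1}$ with the highest $X_t$ gives
\[
B^+\ge\sum_{t=2}^T\sigma_t\,\ell(p_t/p_{t-1}).
\]
For $t\ge3$ we have $\sigma_t=q^t\sqrt{1-q^{-2}}$ and $\log(p_{t-1}/p_t)\ge Kq^{-2t}(1-q^{-2})$. Since $\ell(e^{-h})\sim\sqrt{2h}$ as $h\to\infty$,
\[
\liminf_{K\to\infty}\frac{B^+}{\sqrt{2K}}\ge(T-2)(1-q^{-2}),
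\qquad
\lim_{K\to\infty}\frac{\Lambda}{\sqrt{2K}}=1+(T-2)(1-q^{-1}).
\]
The ratio of the two right sides tends to $1+1/q$ as $T\to\infty$, and this tends to 2 as $q\downarrow1$. \qed

\section{Proof of Proposition~\ref{prop:nonnormal}}\label{app:nonnormal}

For part 1, define $\varepsilon_t$, $m_t$, $a_t$ and $V$ as in Appendix~\ref{app:width}, using the constants $\sigma_t$ of the proposition. Iterated expectations give $\E[e^{aV}|\F_{t-1}]\le e^{a^2/2}$. By Jensen's inequality and $S_T\le S_{t-1}$,
\[
e^{a\,a_t}\le\frac{\E[S_Te^{aV}]}{p_T}\le\frac{p_{t-1}}{p_T}\,e^{a^2/2}.
\]
Taking $a=a_t$ yields $a_t\le\sqrt{2\log(p_{t-1}/p_T)}$. Now apply \eqref{eq:copson} with $\bar v_t$ in place of $v_t$. The same argument applies to $-Y$.

For part 2, let $b_t=\E[S_tM_t]/p_t$, so that $b_1=\E Y$ and $b_T=\E[S_TY]/p_T$. Since $S_{t-1}$ is $\F_{t-1}$-measurable, $\E[S_{t-1}M_t]=p_{t-1}b_{t-1}$. If $p_t=p_{t-1}$, then $S_t=S_{t-1}$ and $b_t=b_{t-1}$. Otherwise let $b_t'=\E[(S_{t-1}-S_t)M_t]/(p_{t-1}-p_t)$. Then $p_{t-1}b_{t-1}=p_tb_t+(p_{t-1}-p_t)b_t'$, so
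\[
b_t-b_{t-1}=(1-p_t/p_{t-1})(b_t-b_t').
\]
Both $b_t$ and $b_t'$ are weighted means of $M_t$, so $|b_t-b_t'|\le\omega_t$. Summing over $t$ proves the claim. \qed

\section{Proof of Corollary~\ref{cor:long} and inequality \eqref{eq:ar}}\label{app:long}

Let $L(h)=\ell(e^{-h})$ for $h\ge0$, and let $x(h)=\Phi^{-1}(1-e^{-h})$. Differentiation gives $L'(h)=L(h)-x(h)$, which is the mean excess of a standard normal variable over $x(h)$. This mean excess decreases in $x$ and is asymptotic to $1/x$. Since $x(h)\sim\sqrt{2h}$, the function $L$ is increasing and concave, with $L(0)=0$ and $L'(h)\sim(2h)^{-1/2}$. Consequently, for any $\lambda>0$, condition \eqref{eq:sum} is equivalent to
\begin{equation}\label{eq:series}
\sum_{u\ge0}R(u)\big[L(\lambda(u+1))-L(\lambda u)\big]<\infty .
\end{equation}

By Theorems~\ref{thm:sharp} and \ref{thm:width}, the width lies between $2\Lambda$ and $4\Lambda$. Summation by parts and $\ell_1=\ell_2$ give
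\begin{equation}\label{eq:parts}
\Lambda=\sum_{u=0}^{T-2}v_{T-u}\,(\ell_{T-u}-\ell_{T-u+1}).
\end{equation}
By stationarity, $v_{T-u}$ is the standard deviation of the forecast of $Y_u$ from the $T-u$ observations ending at date 0. For fixed $u$, it increases to $R(u)$ as $T\to\infty$, by martingale convergence.

\emph{Part 1.} With $\lambda=-\log s$, we have $\ell_{T-u}=L(\lambda(u+1))$ for $0\le u\le T-2$. By monotone convergence, \eqref{eq:parts} increases to the series in \eqref{eq:series}. This proves part 1.

\emph{Part 2.} The term $u=0$ in \eqref{eq:parts} shows that $\Lambda\ge\ell(p_T/p_{T-1})$. Hence the width can vanish only if $p_T/p_{T-1}\to1$.

Conversely, suppose that $p_T/p_{T-1}\to1$. Then $\lambda=1+\sup_t\log(p_{t-1}/p_t)$ is finite. The function $R$ is nonincreasing, and it tends to zero by \eqref{eq:sum}. Hence $v_{T-u}\le R(u)=\sum_{j\ge u}(R(j)-R(j+1))$. Substituting this in \eqref{eq:parts} and exchanging the sums gives
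\[
\Lambda\le\sum_{j\ge0}\big(R(j)-R(j+1)\big)\,\ell_{\max(T-j,2)} .
\]
For fixed $j$, the last factor tends to zero as $T\to\infty$, and it never exceeds $L(\lambda(j+1))$. The series $\sum_j(R(j)-R(j+1))L(\lambda(j+1))$ equals the finite series in \eqref{eq:series}. Dominated convergence gives $\Lambda\to0$.

\emph{Inequality \eqref{eq:ar}.} For the AR(1) process, $v_t=\rho^{T-t}\mathrm{sd}(Y)$ for $t\ge1$. Let $\lambda=-\log s$, and let $N$ have $\Pp[N=n]=(1-\rho)\rho^{n-1}$ for $n\ge1$. Then \eqref{eq:Lambda} and the concavity of $L$ give
\[
\Lambda=\mathrm{sd}(Y)\,\E\,L\big(\lambda\min(N,T-1)\big)\le\mathrm{sd}(Y)\,L\big(\lambda/(1-\rho)\big).
\]
Theorem~\ref{thm:width} completes the proof. \qed

\section{Proof of Proposition~\ref{prop:all}}\label{app:all}

The argument of Appendix~\ref{app:id} gives
\[
w_t(x_{\le t})=\Pp[\kappa_z\ge t,\ X^z_{\le t}=x_{\le t}\mid\tau\ge1].
\]
Let $K_t^*$ be the transition probabilities of $X^z$ among compliers. If $w_{t-1}(x_{<t})>0$, Assumption~\ref{ass:own} implies
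\[
K_t^*(x|x_{<t})=\Pp[X_t^z=x\mid X^z_{<t}=x_{<t},\ \kappa_z\ge t-1,\ \tau\ge1]\ge k_t(x|x_{<t}).
\]
At all other histories $k_t=0$. Hence $K^*_t\ge k_t$ everywhere.

Conversely, take any transition probabilities $K_t\ge k_t$ and generate $\tilde X$ from them. Generate $\tilde\kappa$ by continuing in period $t$ with probability $k_t/K_t$, evaluated at $\tilde X_{\le t}$. Then
\[
\Pp[\tilde\kappa\ge t,\ \tilde X_{\le t}=x_{\le t}]=\prod_{j\le t}k_j(x_j|x_{<j})=w_t(x_{\le t}).
\]
Thus $(\tilde\kappa,\tilde X_{\le\tilde\kappa})$ has the distribution of $(\kappa_z,X^z_{\le\kappa_z})$ among compliers. For each complier, redraw the components $X_t^z$ with $t>\kappa_z$ from the conditional distribution of $\tilde X$ given this pair. These components are not realized under either assignment, so the observed distribution is unchanged. Among compliers, $(\kappa_z,X^z)$ is now distributed as $(\tilde\kappa,\tilde X)$, and Assumption~\ref{ass:own} holds. This can be done for both values of $z$ at once.

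The attainable transitions are therefore exactly those of the form $K_t=k_t+\delta_tQ_t$, where $Q_t$ is an arbitrary probability vector at each history. The mean of the outcome is continuous in $(Q_t)$, so its range is an interval. Backward induction shows that the endpoints are $U_z^-$ and $U_z^+$.

Finally, suppose that all $w_t$ are positive, and let $F_t(x_{\le t})=\E[Y^z|X^z_{\le t}=x_{\le t},\tau\ge1]$. For any attainable $K$, telescoping gives
\[
\E_KY-F_0=\sum_{t=1}^T\E_K\Big[\sum_x(K_t-K_t^*)(x|X_{<t})\,F_t(X_{<t},x)\Big].
\]
The difference $K_t-K_t^*$ is $\delta_t$ times a difference of two probability vectors. The term for period $t$ is therefore at most $\bar\delta_t\bar\omega_t$ in absolute value, and $\delta_1=0$. \qed

\end{document}
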